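# The Exact Price of Delayed Feedback without a Time Window Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online prediction of binary labels under delayed feedback (*DF learning*). In conversion prediction, for example, every ad click is logged as negative and turns positive only if a purchase is reported later, so the learner cannot tell which of its labels are wrong. Existing guarantees for the logistic loss reach this problem through a time window: if every label is final after $\tau$ further clicks, the regret against $N$ classifiers is at most $(\tau+1)\log N$. We show that the window is unnecessary, and we determine the minimax regret exactly. If at most $\sigma$ conversions are unreported at any one time, it equals
$$(\min\{2\sigma,\tau\}+1)\log N .$$
This includes $\tau=\infty$, and features, labels and delays may all be adversarial. The upper bound follows from a theorem about arbitrary label feedback: imperfect feedback multiplies the regret by one plus the Hamming diameter of the label histories that it leaves possible. We also find the sharp leading term for logistic regression, show that an unknown $\sigma$ costs an additional $\Theta(\sigma\log\sigma)$, and give a polynomial-time algorithm for bounded scores.

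## 1 Introduction

Consider a platform that predicts, for each ad click, the probability that a purchase will follow. Purchases are reported late, and the absence of a purchase is never reported. At any moment, some of the negatives in the training log are therefore false. This is the problem of DF learning [5]. The same difficulty arises with insurance claims, fraud reports and adverse drug reactions.

Methods for DF learning follow two main approaches. One specifies a model of the delay [5]. The other assumes a time window after which labels are correct [8, 23]. Yasui and Kato [22] combined a time window with stationarity to obtain an unbiased convex risk that uses recent samples as well as mature ones. Their error bounds are still governed by the number of mature samples, and they left an online method with guarantees as future work. Online learning with delays [9, 20] supplies one such method, but it also needs the window, and it pays for every unconfirmed click inside it.

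Most of those clicks are correctly labeled. For example, Dong [7] reports 30-day conversion rates of 13.6% and 3.4% in two public logs, with many conversions arriving on the first day. We ask whether a learner can pay only for the labels that are currently wrong, without knowing which they are and without any negative ever being confirmed.

We show that it can, and we compute the price. Having $\sigma$ labels missing at known positions multiplies the regret by $\sigma+1$ [1, 9]. Having $\sigma$ labels silently wrong multiplies it by exactly $2\sigma+1$. The relation is the same as that between erasures and errors in coding theory. In particular, once $\sigma$ is given, a time window of length $\tau\ge2\sigma$ has no minimax value at all.

The paper makes four contributions:

1. A forecaster for any feedback that determines the past labels up to a bounded Hamming diameter, with the optimal constant (Theorem 1).
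2. The exact minimax regret of DF learning for $N$ experts, and its leading term for logistic regression (Theorems 2 and 3).
3. The order of the price of not knowing $\sigma$ (Theorem 4).
4. A polynomial-time algorithm that needs no time window (Theorem 5).

Simply refitting on the current labels does not achieve these bounds. Exponential weights then has regret $\Omega(T^{1/3})$ over $T$ clicks, even when $\sigma=1$ (Appendix B).

## 2 Problem Setting

Click $t\in[T]$ has a feature $X_t\in\mathcal X$ and a true label $C_t\in\mathcal Y=\{-1,+1\}$. The learner outputs a score $z_t\in\mathbb R$, which stands for the probability $\psi(z_t)=1/(1+e^{-z_t})$. We use the logistic loss $\ell(z)=\log(1+e^{-z})$, and all logarithms are natural. For a class $\mathcal G$ of classifiers $g:\mathcal X\to\mathbb R$, the regret is measured on the true labels:
$$R_T(g)=\sum_{t=1}^T\big[\ell(C_tz_t)-\ell(C_tg(X_t))\big].$$

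### 2.1 Data Generating Process

Each positive click $s$ has a report time $r_s\in\{s+1,s+2,\dots\}\cup\{\infty\}$. Negative clicks are never reported. In round $t$, the learner is told which clicks have $r_s=t$, sees $X_t$, and outputs $z_t$.

The *temporal label* $Y_s(t)$ is $+1$ if click $s$ has been reported by round $t$, and $-1$ otherwise. The set of pending conversions is
$$P_t=\{s<t:Y_s(t)\ne C_s\}.$$
The learner observes neither $P_t$ nor its size. A *stream* is a sequence of features, labels and report times. We make no probabilistic or stationarity assumption about it.

### 2.2 Time Window and Backlog Assumptions and Candidate Sets

**Assumption 1 (Time Window).** Every positive click has $r_s\le s+\tau+1$. The value $\tau=\infty$ is allowed and means that there is no window.

**Assumption 2 (Backlog).** The *backlog* $\max_{t\le T}|P_t|$ is at most $\sigma$.

A window of length $\tau$ implies a backlog of at most $\tau$. A bounded backlog, on the other hand, permits unbounded delays and permits every conversion to be late. Throughout, unless stated otherwise,
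$$K=\min\{2\sigma,\tau\}+1 .$$

Let $V_T(\sigma,\tau)$ be the infimum over deterministic learners of the supremum of $R_T(g)$ over $g\in\mathcal G$ and streams satisfying both assumptions. Immediate feedback corresponds to $V_T(0,0)$. Randomization cannot reduce the expected regret, because $\ell$ is convex.

We summarize the learner's knowledge by *candidate sets* $S_t\subseteq\mathcal Y^{t-1}$. The set $S_1$ contains only the empty word. The set $S_t$ consists of the words in $S_{t-1}\times\mathcal Y$ that can be obtained from $(Y_s(t))_{s<t}$ by changing at most $\sigma$ negatives to positives, all among the last $\tau$ clicks. With $\rho$ denoting the Hamming distance,
$$(C_1,\dots,C_{t-1})\in S_t,\qquad S_t\subseteq S_{t-1}\times\mathcal Y,\qquad \rho(c,c')\le K-1\ \text{ for all }c,c'\in S_t. \tag{1}$$

## 3 Minimax Formulation of DF Learning using the Backlog Assumption

We first relate measures on label histories before and after a new label is appended. From this relation we construct a potential, and then we introduce the two proposed methods. Sections 3.1–3.3 use only (1), and they apply to any finite label set $\mathcal Y$ and finite class $\mathcal G$.

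### 3.1 Relationship among Label Histories

Let $\alpha,\beta$ be nonnegative measures on $\mathcal Y^t$, with total masses $|\alpha|,|\beta|$. Define the partial transport value
$$M(\alpha,\beta)=\max_\gamma\sum_{c,c'}\gamma(c,c')\,\big(K-\rho(c,c')\big),$$
where $\gamma\ge0$ ranges over measures on pairs whose two marginals are at most $\alpha$ and $\beta$. This is the value of a linear program with right-hand side $(\alpha,\beta)$, so $M$ is concave and continuous. Moreover,
$$0\le M(\alpha,\beta)\le K\min\{|\alpha|,|\beta|\}.$$
The upper bound is attained when both measures are concentrated on the same history.

Now suppose that $\alpha,\beta$ are supported on $S_t\times\mathcal Y$. Let $\bar\alpha,\bar\beta$ be their marginals on $S_t$, and let $\alpha[y],\beta[y]$ be the masses that they give to the last label being $y$. We claim that
$$M(\bar\alpha,\bar\beta)-M(\alpha,\beta)\ \ge\ \min\{|\alpha|,|\beta|\}-\sum_y\min\{\alpha[y],\beta[y]\}. \tag{2}$$

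To prove this, take an optimal $\gamma$ for $(\alpha,\beta)$ and delete the last label of both histories. The result is feasible for $(\bar\alpha,\bar\beta)$. The objective rises by the mass of the pairs whose last labels differed, which is at least
$$|\gamma|-\sum_y\min\{\alpha[y],\beta[y]\}.$$
The unused parts of $\bar\alpha$ and $\bar\beta$ have masses $|\alpha|-|\gamma|$ and $|\beta|-|\gamma|$. We can therefore match a further mass $\min\{|\alpha|,|\beta|\}-|\gamma|$, in any way. By (1), each unit of it earns $K-\rho\ge1$. Adding the two gains gives (2).

### 3.2 Construction of the Potential

A *belief* is a distribution $\nu$ of a pair $(G,L)\in\mathcal G\times\mathcal Y^t$, that is, of a classifier and a label history. Write $\nu_g=\nu(g,\cdot)$, and let $\mu=\sum_g\nu_g$ be the law of $L$. Define
$$\Psi(\nu)=\sum_{g\in\mathcal G}\int_0^1M(\nu_g,\lambda\mu)\,\frac{d\lambda}{\lambda}-K .$$
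Each integrand is at most $K$, so $\Psi$ is finite, concave and continuous.

For $0\le a\le b$, with the convention that the right side is zero when $a=0$,
$$\int_0^1\min\{a,\lambda b\}\,\frac{d\lambda}\lambda=a+a\log\frac ba. \tag{3}$$
Let $H$ and $I$ denote entropy and mutual information under $\nu$. If $L$ is constant, then (3) gives
$$\Psi(\nu)=K\,H(G). \tag{4}$$

Next, let $\nu$ be supported on $\mathcal G\times S_t\times\mathcal Y$, and let $\bar\nu$ be its marginal on $\mathcal G\times S_t$. Apply (2) to $(\nu_g,\lambda\mu)$, integrate against $d\lambda/\lambda$, and sum over $g$. By (3), the two terms on the right of (2) become $1+H(G)$ and $1+H(G\mid L_t)$. Hence
$$\Psi(\bar\nu)-\Psi(\nu)\ \ge\ I(G;L_t). \tag{5}$$
Thus appending a label lowers the potential by at least the information that the label carries about the classifier. The label does not have to be observed.

### 3.3 Proposed Forecaster

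Fix a positive prior $w$ on $\mathcal G$, and put $f_t(g,y)=\ell(yg(X_t))$. For a distribution $u$ on $\mathcal G$, define the mix loss
$$m_t(u,y)=-\log\sum_gu(g)e^{-f_t(g,y)}.$$
Given weights $u_1,\dots,u_t$, the value of a belief is
$$J_t(\nu)=\mathbb E_\nu\Big[\sum_{s\le t}\big(m_s(u_s,L_s)-f_s(G,L_s)\big)+K\log w(G)\Big]+\Psi(\nu).$$
In round $t$, the forecaster chooses
$$u_t\in\arg\min_{u_t}\ \max\big\{J_t(\nu):\nu\text{ is supported on }\mathcal G\times S_t\times\mathcal Y\big\}. \tag{6}$$
It outputs the score with $\psi(z_t)=\sum_gu_t(g)\psi(g(X_t))$, so that $\ell(yz_t)=m_t(u_t,y)$.

We call this method *optimal transport DF learning* (otDF). Problem (6) is convex in $u_t$ and concave in $\nu$, and it does not involve the horizon.

### 3.4 Proposed Algorithm

The set $S_t$ can have on the order of $t^\sigma$ elements. Our second method, *slotDF*, replaces beliefs on $S_t$ by fractional assignments of clicks to $n=\sigma+1$ slots.

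Assume that all scores $g(X_t)$ lie in $[B_0,B_1]$, and fix $0<\kappa\le1-\psi(B_1)$. The prior $w$ may now be continuous. The algorithm maintains:

- the set $U$ of scored clicks that have not been reported;
- a release time $b_j$ for each slot $j\in[n]$, initially $1$;
- the regret $\widetilde R(g)$ computed as if every click in $U$ were negative.

Put $a_s(g)=\kappa(g(X_s)-z_s)$. As in the convex risk of [22], we use the identity $\ell(z)-\ell(-z)=-z$. It shows that a report of click $s$ raises $\kappa\widetilde R(g)$ by exactly $a_s(g)$. Define
$$\Pi=\Big\{\pi\in\mathbb R_{\ge0}^{U\times[n]}:\ \sum_s\pi_{sj}\le1,\ \ \sum_j\pi_{sj}\le1,\ \ \pi_{sj}=0\text{ if }b_j>s\Big\},$$
$$A_j^\pm(g,\pi)=1+\sum_{s\in U:\ \pm a_s(g)>0}\pi_{sj}\big(e^{a_s(g)}-1\big),$$
$$F(\pi)=\int\Big(e^{\kappa\widetilde R(g)}\prod_{j=1}^nA_j^+(g,\pi)A_j^-(g,\pi)\Big)^{1/(2n)}dw(g). \tag{7}$$
Note that $0<A_j^-\le1\le A_j^+$. A geometric mean of positive affine functions is concave, so $F$ is concave on $\Pi$.

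In round $t$, let $F_z$ be the function (7) that results from adding click $t$ to $U$ with score $z$. Let $q(\pi)=\sum_j\pi_{tj}$. Set $\varepsilon=\kappa/(6nT)$, and let $\pi^z$ be any point with $F_z(\pi^z)\ge e^{-\varepsilon}\max F_z$.

> **Algorithm 1: slotDF, round $t$**
>
> 1. For each newly reported click $s$ in turn, remove $s$ from $U$ and update $\widetilde R$. Among the slots with $b_j\le s$, choose one with the largest $b_j$, and set $b_j\leftarrow t$.
> 2. If $q(\pi^{B_0})\le\psi(B_0)$, output $B_0$. Otherwise, if $q(\pi^{B_1})\ge\psi(B_1)$, output $B_1$.
> 3. If neither holds, find by bisection $z'<z''\le z'+\varepsilon$ with $q(\pi^{z'})>\psi(z')$ and $q(\pi^{z''})\le\psi(z'')$. Output $z'$.
> 4. Add $t$ to $U$ with the output score, and update $\widetilde R$.

## 4 Theoretical Analysis

We first bound the regret of otDF and show that it is optimal. We then treat an unknown backlog and slotDF. The proofs are in Appendix C.

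### 4.1 Regret of otDF and the Minimax Regret

**Theorem 1 (Regret under Arbitrary Feedback).** *Let $\mathcal Y$ and $\mathcal G$ be finite. Suppose that in each round the learner receives an arbitrary function $f_t:\mathcal G\times\mathcal Y\to\mathbb R$ and a set $S_t$ satisfying (1), for some fixed $K\ge1$. Then, for all $T$ and $g$, the weights (6) satisfy*
$$\sum_{t\le T}\big[m_t(u_t,C_t)-f_t(g,C_t)\big]\le K\log\frac1{w(g)}.$$
*In particular, otDF with a uniform prior on $N$ classifiers has $R_T(g)\le K\log N$.*

**Remark 1 (Other losses and drift).** Taking $f_t$ to be $\eta$ times the loss gives regret $(K/\eta)\log N$ for every real-valued $\eta$-mixable loss [18]. Taking as experts the sequences of classifiers with at most $k$ switches gives logistic regret $K(\log N+k\log(NT))$ against a drifting comparator.

**Remark 2 (Other feedback).** Suppose that labels can be revised in both directions any number of times, as with refunds and reattributions. If at most $\sigma$ recorded labels are wrong in each round, then (1) holds with $K=2\sigma+1$.

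The diameter is the right parameter for every feedback mechanism. Suppose that two histories at distance $K-1$ produce the same observations, whatever the experts predict. Extend them by opposite labels, and let two experts predict the two extended histories with probabilities tending to one. Since $\ell(z)+\ell(-z)\ge2\log2$, every learner has regret at least $K\log2-o(1)$ on one of them.

**Theorem 2 (Exact Minimax Regret).** *Let $\mathcal X=\mathbb R^N$, and let $\mathcal G$ consist of the $N$ coordinate functions, so that it represents $N$ arbitrary experts. For all $\sigma,\tau$ and $T\ge K\lceil\log_2N\rceil$,*
$$V_T(\sigma,\tau)=(\min\{2\sigma,\tau\}+1)\log N .$$

**Theorem 3 (Logistic Regression).** *Let $\mathcal X$ be the unit ball of $\mathbb R^d$, and let $\mathcal G=\{x\mapsto\theta^\top x:\|\theta\|_2\le B\}$ with $B>0$. Then*
$$V_T(\sigma,\tau)\le Kd\Big[\log\Big(2+B\sqrt{T/(Kd)}\Big)+\frac18\Big].$$
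*Moreover, for $T\ge K$,*
$$V_T(\sigma,\tau)=\frac{Kd}2\log\frac TK+O(K),$$
*where the implied constant depends only on $B$ and $d$.*

### 4.2 Adaptation to an Unknown Backlog

When the missing labels are at known positions, the learner can count them, and adaptation is free [1, 9]. In DF learning it has a cost.

**Theorem 4 (Price of Adaptation).**

*(a) For each $T$ and each class of $N$ classifiers, there is a learner that is given neither $\sigma$ nor $\tau$ and satisfies the following on every stream. If the backlog of the stream is $\sigma$, and $K=2\sigma+1$, then*
$$R_T(g)\le K\log N+K\log(1+K^3)+\tfrac14\qquad\text{for all }g.$$

*(b) Let $\mathcal X=\mathbb R$ and $\mathcal G=\{x\mapsto x,\ x\mapsto-x\}$. Suppose that a learner has regret at most $c$ on all streams with zero backlog. Then, for each $1\le\sigma\le T$, its regret on some stream with backlog at most $\sigma$ is at least $\sigma\log\frac{\sigma}{c+1}-1$.*

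Part (a) keeps the optimal coefficient of $\log N$ and assumes nothing about the stream. Part (b) shows that its second term has the right order.

### 4.3 Regret Bounds of slotDF

**Theorem 5 (Polynomial Time).** *Under Assumption 2 alone, with $\sigma<T$, slotDF satisfies*
$$\int\exp\Big(\frac{\kappa\,(R_T(g)-1)}{2(\sigma+1)}\Big)dw(g)\le1 .$$

*(a) For $N$ classifiers, let $\bar p=\psi(B_1)$ be the bound on their predicted conversion rates. With uniform $w$ and $\kappa=1-\bar p$,*
$$R_T(g)\le\frac{2(\sigma+1)}{1-\bar p}\log N+1 .$$
*The running time is polynomial in $N$, $T$, $|B_0|$ and $|B_1|$.*

*(b) For the class of Theorem 3, with uniform $w$ and $\kappa=e^{-B}/5$,*
$$R_T(g)\le10\,e^B(\sigma+1)\,d\log(1+2BT)+2 .$$
*A randomized implementation achieves this with probability $1-\delta$, in time polynomial in $d$, $T$, $e^B$ and $\log(1/\delta)$.*

**Table 1: Comparison of online methods for DF learning with $N$ classifiers.**

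| Method | Time window | Given $\sigma$ | Polynomial time | Regret |
|---|---|---|---|---|
| Parallel copies [9, 20] | Assumed | No | Yes | $(\tau+1)\log N$ |
| Biased exponential weights | No | No | Yes | $\Omega(T^{1/3})$ at $\sigma=1$ |
| otDF | No | Yes | No | $(2\sigma+1)\log N$, optimal |
| Adaptive otDF | No | No | No | $(2\sigma+1)\log N+O(1+\sigma\log\sigma)$ |
| slotDF | No | Yes | Yes | $\frac{2(\sigma+1)}{1-\bar p}\log N+1$ |

## 5 Related Work

We compare earlier studies by what they assume about the unknown labels.

**Probabilistic assumptions.** Chapelle [5] models the delay, and He et al. [8] wait for a time window. Ktena et al. [10] and Yasui et al. [23] reweight the observed labels. Yasui and Kato [22] estimate the bias of the naive risk from mature samples. Vernade et al. [16] study stochastic bandits with unconfirmed negatives and a known delay distribution. These works treat the same one-sided feedback as we do, but they give no guarantee for individual streams.

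**Labels missing at known positions.** Weinberger and Ordentlich [20] and Joulani et al. [9] run parallel copies of a base learner and use a copy only when all its labels have arrived. Adamskiy et al. [1] obtain the tight regret $(K/\eta)\log N$ for mixable losses when labels arrive in packs of size $K$. These are the closest results to ours. Their candidate sets are subcubes, and Theorem 1 recovers their bounds for mixable losses as that special case. The reduction to copies is unavailable when $\tau=\infty$, because a copy that has scored a negative click is never known to be free. Recent bounds for curved losses [13, 15] also concern feedback that is absent rather than misreported. We know of no earlier regret bound for unconfirmed negatives that is independent of $T$ and needs no window.

**Corrupted feedback.** Amir et al. [2] bound the total corruption of a stochastic sequence. Assumption 2 bounds only the number of labels that are wrong simultaneously. The number that are ever wrong may be linear in $T$.

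**Borrowed tools.** The quantity $M$ is a partial transport problem in the sense of [3], and (2) was suggested by maximal agreement couplings [17]. Identity (3) is an instance of the integral representation of divergences [11]. Choosing predictions by a one-step minimax problem follows [14], and optimizing over beliefs follows [21]. The search in slotDF is a form of defensive forecasting [19]. Its geometric mean is related to the use of Hölder's inequality in [1], and its slot rule is best-fit interval coloring [4]. Our lower bound modifies the repetition argument of [20] by mirroring every second click. The new elements are the potential $\Psi$ with inequality (5), and the slot potential (7).

## 6 Conclusion

We determined the minimax regret of online DF learning. It is controlled by the number of conversions that are pending at once, and attaining it requires no time window, delay model or stationarity. The underlying theorem applies to any feedback that confines the label history to a set of bounded Hamming diameter.

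Two questions remain open. The exact constant is attained by a program whose size is exponential in $\sigma$, while our polynomial-time method needs bounded scores and has a larger constant. We also do not know the sharp coefficient of $\sigma\log\sigma$ in Theorem 4.

## Appendix A: Gradients of slotDF with a Linear Model

We show how to compute $\pi^z$ in the setting of Theorem 5(b), where $[B_0,B_1]=[-B,B]$ and $\kappa=e^{-B}/5$. Here $|a_s|\le2B\kappa\le2/(5e)$, so $e^{|a_s|}\le5/4$.

**The integrand of (7) is log-concave in $\theta$.** Put $v_s=\theta^\top X_s$, and let $Y_s$ be the temporal labels. It suffices to show that
$$\Lambda(v)=-\kappa\sum_s\ell(Y_sv_s)+\sum_j\log(A_j^+A_j^-)$$
is concave on $[-B,B]^t$.

On a region where the signs of all $a_s=\kappa(v_s-z_s)$ are fixed, each $A_j^\pm$ is a nonnegative constant plus a sum of terms $\pi_{sj}e^{a_s}$. The Hessian of $\log A_j^\pm$ is therefore at most the diagonal matrix with entries $\kappa^2\pi_{sj}e^{a_s}/A_j^\pm$, for those $s$ that occur in the sum. We have $e^{a_s}/A_j^\pm\le5/4$ and $\sum_j\pi_{sj}\le1$. Hence the second term of $\Lambda$ has Hessian at most $\frac54\kappa^2$ times the identity. On $[-B,B]$ we have $\kappa\ell''\ge\kappa e^{-B}/4=\frac54\kappa^2$, so $\Lambda$ is concave on the region.

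When $v_s$ crosses $z_s$ upward, $\partial_s\Lambda$ jumps by
$$\kappa\sum_j\pi_{sj}\big(1/A_j^+-1/A_j^-\big)\le0,$$
and the other partial derivatives are continuous. Thus $\Lambda$ is concave along every segment that crosses these hyperplanes one at a time. By continuity it is concave along every segment.

**Optimization.** The function $\log F_z$ is concave in $\pi$, and
$$\frac{\partial\log F_z}{\partial\pi_{sj}}=\mathbb E\bigg[\frac{e^{a_s}-1}{2n\,A_j^{\operatorname{sign}(a_s)}}\bigg],$$
where $\theta$ has density proportional to the integrand. The variable inside the expectation lies in $[-1,1]$.

A log-concave density on a ball, given by an evaluation oracle, can be sampled to total variation error $\delta'$ in time polynomial in the dimension, the range of the log-density and $\log(1/\delta')$ [12]. Here that range is $O(T)$. Projected stochastic gradient ascent on $\Pi$ therefore finds $\pi^z$ with probability $1-\delta'$, in time polynomial in $d$, $T$, $1/\varepsilon$ and $\log(1/\delta')$. A union bound over the $O(T\log(2+B/\varepsilon))$ calls gives the running time in Theorem 5(b).

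## Appendix B: Biased Exponential Weights

The online counterpart of fitting the temporal labels gives $g$ a weight proportional to $\exp(-\eta\sum_{s<t}\ell(Y_s(t)g(X_s)))$. It then predicts the weighted mean probability.

**Proposition 1.** *Let $\mathcal X=[-1,1]$ and $\mathcal G=\{x\mapsto\pm x\}$. For every $T$ and $\eta\in(0,1]$, this method has regret at least $T^{1/3}/28$ on some stream with backlog at most one.*

On the same streams, otDF has regret at most $3\log2$.

*Proof.* Put $h(x)=\tanh(x/2)$, $v_t=\sum_{s<t}Y_s(t)X_s$ and $\xi_t=C_tX_t$. The method gives the true label probability $\frac12(1+h(\eta v_t)h(\xi_t))$. The mean loss of the two classifiers is $\log(2\cosh(\xi_t/2))\le\log2+\xi_t^2/8$. Hence
$$\max_gR_T(g)\ge\sum_t\big[-h(\eta v_t)h(\xi_t)-\xi_t^2/8\big].$$
Let $k=\lceil1/\eta\rceil$ and $\delta=1/(4k)$. Starting from $v=0$, repeat the following cycle, whose length is $1+(2k+3)/\delta\le21k^2$.

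1. Present a positive click with $X=1$ and withhold its report, so that $v=-1$.
2. Raise $v$ to $k$ by negative clicks with $X=-\delta$.
3. Report the positive click, so that $v=k+2$.
4. Lower $v$ to $0$ by negative clicks with $X=\delta$.

Consider the terms $-h(\eta v_t)h(\xi_t)$. The first click contributes zero, and upward steps from $v<0$ contribute nonnegative amounts. For $0\le v<k$, the step from $v$ to $v+\delta$ and its reverse have a nonnegative sum. Each of the remaining $2/\delta$ downward steps contributes at least $h(1)h(\delta)\ge h(1)^2\delta$. The quadratic terms total at most $1/8+5/32$. A cycle therefore contributes at least $2h(1)^2-9/32>1/8$. After padding as in Appendix C.2, the regret is at least $\frac18\lfloor T/(21k^2)\rfloor$.

Alternatively, present negative clicks with $X=-1$. In each of the first $k$ rounds we have $\eta v_t<1$, so the regret against $x\mapsto x$ grows by at least $\log\frac{1+h(1)}{1+h(1)^2}>\frac18$. This gives regret at least $\frac18\min\{k,T\}$.

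The larger of the two bounds is at least $\frac18(T/42)^{1/3}\ge T^{1/3}/28$. ∎

## Appendix C: Proofs of Theoretical Analysis

### C.1 Proof of Theorem 1

Let $\Phi_t$ be the value of (6), and let $\Phi_0=\max_\nu J_0(\nu)$. By (4), $J_0(\nu)=-K\,\mathrm{KL}(\nu\|w)$, so $\Phi_0=0$. We show that $\Phi_t\le\Phi_{t-1}$.

The objective in (6) is continuous, convex in $u_t$ and concave in $\nu$, and both variables range over simplices. By the minimax theorem, it suffices to find for each $\nu$ a choice of $u_t$ with $J_t(\nu)\le\Phi_{t-1}$.

Take $u_t=u$, the law of $G$ under $\nu$. For each $y$ of positive probability, Jensen's inequality gives
$$m_t(u,y)\le\sum_g\nu(g\mid L_t=y)\Big[f_t(g,y)+\log\frac{\nu(g\mid L_t=y)}{u(g)}\Big].$$
Averaging over $y$ yields $\mathbb E_\nu[m_t(u,L_t)-f_t(G,L_t)]\le I(G;L_t)$. By (5),
$$J_t(\nu)\le J_{t-1}(\bar\nu)+I(G;L_t)+\Psi(\nu)-\Psi(\bar\nu)\le J_{t-1}(\bar\nu).$$
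For $t\ge2$, the belief $\bar\nu$ is feasible in round $t-1$, because $S_t\subseteq S_{t-1}\times\mathcal Y$. For $t=1$, it is feasible in the definition of $\Phi_0$. In both cases $J_{t-1}(\bar\nu)\le\Phi_{t-1}$.

It follows that $\Phi_T\le0$. The point mass at $(g,C_1,\dots,C_T)$ is feasible in round $T$, and it has $\Psi=0$ by (4). Evaluating $J_T$ there proves the theorem. ∎

### C.2 Proof of Theorem 2

Call $\mathcal G$ *odd* if $0\in\mathcal X=-\mathcal X$ and $g(-x)=-g(x)$ for all $g$ and $x$. For an odd class, a stream can be *padded* to any greater length without decreasing the regret. To do so, present $X=0$, choose a label on which the learner's loss is at least $\log2$, and report positives immediately.

**Lemma 1.** *If $\mathcal G$ is odd and $Km\le T$, then $V_T(\sigma,\tau)\ge K\,V_m(0,0)$.*

*Proof.* Given a learner for the delayed problem, we build a learner for immediate feedback. On receiving $x$, it feeds the delayed learner a block of $K$ clicks with features $(-1)^ix$, $i=1,\dots,K$, and reports none of them during the block. If the scores are $z^{(i)}$, it outputs
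$$\bar z=\frac1K\sum_i(-1)^iz^{(i)}.$$
On receiving the label $y$, it gives click $i$ the label $(-1)^iy$. It reports the positives at the start of the round after the block.

The labels alternate, so the first $K-1\le2\sigma$ clicks of a block contain at most $\sigma$ positives. Every report arrives within $K\le\tau+1$ rounds. Thus both assumptions hold.

A classifier $g$ has loss $K\ell(yg(x))$ on the block. By convexity, the delayed learner has loss at least $K\ell(y\bar z)$. Its regret after $m$ blocks is therefore at least $K$ times that of the constructed learner. Padding completes the proof. ∎

The upper bound in Theorem 2 is Theorem 1. For the lower bound, let $m=\lceil\log_2N\rceil$ and choose distinct words $c^1,\dots,c^N\in\mathcal Y^m$. Present the features $X_t=B(c^1_t,\dots,c^N_t)$.

On these fixed features, a learner with immediate feedback defines a distribution $Q$ on $\mathcal Y^m$, and its loss on the word $c$ is $-\log Q(c)$. Some $c^i$ has $Q(c^i)\le1/N$, while expert $i$ has loss $m\ell(B)$ on it. Letting $B\to\infty$ gives $V_m(0,0)\ge\log N$. Now apply Lemma 1. ∎

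### C.3 Proof of Theorem 3

**Upper bound.** Let $k=\lceil B\sqrt{T/(Kd)}\rceil$. Run otDF on the grid of spacing $2B/k$ in $[-B,B]^d$, which has $(k+1)^d$ points.

Round the coordinates of $\theta$ to neighboring grid values, independently and without bias, to obtain $\theta'$. Then $\operatorname{Var}(\theta'^\top X_t)\le B^2/k^2$. Since $\ell''\le1/4$, the expected total loss of $\theta'$ exceeds that of $\theta$ by at most $TB^2/(8k^2)\le Kd/8$. Some grid point does at least as well as this expectation. Theorem 1 adds $Kd\log(k+1)$, which gives the stated bound.

**Lower bound.** Let $m=\lfloor T/(Kd)\rfloor$ and $b=B/\sqrt d$. With immediate feedback, present each standard basis vector $m$ times, and restrict $\theta$ to $[-b,b]^d$. Let $p_\theta(c)$ be the probability that $\theta$ gives to the label word $c$. The learner's distribution $Q$ sums to one, so its worst regret is at least the logarithm of the Shtarkov sum $\sum_c\max_\theta p_\theta(c)$. This sum is a product of $d$ equal factors.

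For $0<i<m$, we have $\binom mi(i/m)^i(1-i/m)^{m-i}\ge1/\sqrt{2m}$ by [6, Lemma 17.5.1]. At least $m\tanh(b/2)-1$ integers $i$ satisfy $i/m\in[\psi(-b),\psi(b)]$. If $m\tanh(b/2)\ge2$, each factor is therefore at least $\tanh(b/2)\sqrt{m/8}$. Lemma 1 gives
$$V_T(\sigma,\tau)\ge Kd\log\Big(\tanh(b/2)\sqrt{m/8}\Big)=\frac{Kd}2\log\frac TK-O(K).$$
If $m\tanh(b/2)<2$, then $T/K$ is bounded in terms of $B$ and $d$, and the bound $V_T\ge0$ from padding suffices. ∎

### C.4 Proof of Theorem 4

**(a)** Put $K_k=2k+1$. Let $\mathcal A_0$ be otDF for zero backlog with a uniform prior. For $k\ge1$, let $\mathcal A_k$ be otDF for backlog $k$ and no window, with the experts $\mathcal G\cup\{\mathcal A_{k-1}\}$. It gives prior mass $1/(N(1+K_k^3))$ to each classifier and the remaining mass $1/(1+K_k^{-3})$ to $\mathcal A_{k-1}$. Theorem 1 allows such an expert, because the functions $f_t$ are arbitrary. A learner whose candidate set becomes empty outputs zero from then on. We use $\mathcal A_T$.

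Suppose that the backlog is $\sigma$. Then Theorem 1 applies to $\mathcal A_k$ for every $k\ge\sigma$. The regret of $\mathcal A_\sigma$ against $g$ is at most $K\log(N(1+K^3))$. For $k>\sigma$, the loss of $\mathcal A_k$ exceeds that of $\mathcal A_{k-1}$ by at most $K_k\log(1+K_k^{-3})\le K_k^{-2}$. These terms sum to at most $\pi^2/8-1<1/4$.

**(b)** Present $\sigma$ clicks with $X_t=\log\sigma$ and no reports. Let $p_1,\dots,p_\sigma$ be the predicted probabilities. If all these labels are equal, the better classifier has loss $\sigma\log(1+1/\sigma)\le1$ on them.

If all are negative, the padded stream has zero backlog. Hence
$$\sum_tp_t\le-\sum_t\log(1-p_t)\le c+1.$$
If all are positive, the predictions are the same and the backlog is at most $\sigma$. By Jensen's inequality, the learner's loss on these clicks is
$$-\sum_t\log p_t\ge\sigma\log\frac\sigma{c+1}.$$
Subtract the classifier's loss and pad the stream. ∎

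### C.5 Proof of Theorem 5

For the analysis, let every conversion that is still unreported be reported in round $T+1$, and run Step 1 once more. This does not change any score.

**Lemma 2.** *Step 1 always finds a slot with $b_j\le s$.*

*Proof.* Associate with each positive click $s$ the integer interval $[s,r_s-1]$. Round $t$ lies in this interval only if $s=t$ or $s\in P_t$. Hence at most $n$ intervals share a point.

We maintain an assignment to slots of all positive clicks that have not yet been processed, including future ones. It has two properties: clicks in the same slot have disjoint intervals, and a click $s$ in slot $j$ satisfies $b_j\le s$. Initially, greedy coloring in order of left endpoints provides such an assignment.

Suppose that click $s$ is processed in round $t$ and is assigned to slot $i$. Then $b_i\le s$, so the algorithm finds a slot $j$, and $b_i\le b_j\le s$. The other clicks assigned to $i$ have intervals that are disjoint from $[s,t-1]$ and end no earlier. They therefore start at $t$ or later, and they can be moved to slot $j$, whose new release time is $t$. If $j\ne i$, the clicks previously assigned to $j$ start no earlier than the old value $b_j\ge b_i$, so they can be moved to slot $i$. Both properties are preserved. ∎

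We now follow $\max_\Pi F$, which initially equals one.

**A report does not increase $\max F$.** Suppose that click $s$ is reported and slot $j$ is chosen. Afterward $b_j=t$, so column $j$ vanishes at every point $\pi$ of the new polytope. Extend $\pi$ by a row for $s$ whose only nonzero entry is $\pi_{sj}=1$. The extension lies in the old polytope and satisfies $A_j^+A_j^-=e^{a_s(g)}$. The report multiplies $e^{\kappa\widetilde R(g)}$ by this same factor. Thus every new value of $F$ is also an old value.

**A prediction increases $\max F$ by a factor of at most $e^{3\varepsilon}$.** We first note that, for $v,z\le B_1$,
$$\psi(z)\big(e^{\kappa(v-z)}-1\big)\le\kappa\big(\ell(-v)-\ell(-z)\big). \tag{8}$$
Indeed, the right side minus the left side vanishes at $v=z$, and its derivative in $v$ is
$$\kappa e^{\kappa v}\big(\psi(v)e^{-\kappa v}-\psi(z)e^{-\kappa z}\big).$$
The function $\psi(v)e^{-\kappa v}$ is nondecreasing for $v\le B_1$, since $(\log\psi)'=1-\psi\ge\kappa$ there. The difference is therefore minimized at $v=z$, which proves (8).

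Add click $t$ with score $z$, and write $a=\kappa(g(X_t)-z)$. Given $\pi$ in the new polytope, let $\pi'$ be its restriction to the earlier clicks, which lies in the old polytope.

If $a>0$, the nonnegative quantity $\pi_{tj}(e^a-1)$ is added to $A_j^+\ge1$. If $a<0$, that quantity is nonpositive and is added to $A_j^-\le1$. In either case, $A_j^+A_j^-$ is multiplied by at most
$$1+\pi_{tj}(e^a-1)\le\exp\big(\pi_{tj}(e^a-1)\big).$$
Also, $\widetilde R(g)$ increases by $\ell(-z)-\ell(-g(X_t))$. By (8), the bracket in (7) is multiplied by at most
$$\exp\big\{(q(\pi)-\psi(z))(e^a-1)\big\}.$$
Writing $F_{\rm old}$ for the function before the click, we conclude that $F_z(\pi)\le F_{\rm old}(\pi')\le\max F_{\rm old}$ in each of three cases:

- $q(\pi)=\psi(z)$;
- $z=B_0$ and $q(\pi)\le\psi(z)$;
- $z=B_1$ and $q(\pi)\ge\psi(z)$.

The last two cases handle Step 2, with the factor $e^\varepsilon$.

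For Step 3, observe that $\log F_z(\pi)$ is $1$-Lipschitz in $z$. The term $\kappa\widetilde R$ is $\kappa$-Lipschitz. So is each $\log(A_j^+A_j^-)$, because the factor that contains click $t$ is at least $\pi_{tj}e^a$. The total constant is at most $(n+1)\kappa/(2n)\le1$.

By continuity, the segment from $(z',\pi^{z'})$ to $(z'',\pi^{z''})$ contains a point $(z,\pi)$ with $q(\pi)=\psi(z)$. For $\zeta\in\{z',z''\}$,
$$F_z(\pi^\zeta)\ge e^{-\varepsilon}F_\zeta(\pi^\zeta)\ge e^{-2\varepsilon}\max F_\zeta\ge e^{-3\varepsilon}\max F_{z'} .$$
Concavity of $F_z$ and the first case give
$$e^{-3\varepsilon}\max F_{z'}\le F_z(\pi)\le\max F_{\rm old}.$$

**Conclusion.** After all reports, $\widetilde R=R_T$. Evaluating $F$ at $\pi=0$ gives
$$\int e^{\kappa R_T(g)/(2n)}dw(g)\le e^{3\varepsilon T}=e^{\kappa/(2n)},$$
which is the main inequality.

For (a), keep a single term of the sum. Each $\pi^z$ is an $\varepsilon$-maximizer of the explicit concave function $\log F_z$ over a polytope with at most $nT$ variables. Its partial derivatives are bounded by $e^{B_1-B_0}$, so the ellipsoid method finds $\pi^z$ in the stated time.

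For (b), note that $\kappa=e^{-B}/5\le1-\psi(B)$. Let $\Theta$ be the parameter ball and $\lambda=1/(1+2BT)$. The set $(1-\lambda)\theta+\lambda\Theta$ lies in $\Theta$ and has prior mass $\lambda^d$. Since $R_T$ is $T$-Lipschitz in the parameter, it is at least $R_T(\theta)-1$ on this set. The main inequality then gives
$$R_T(\theta)\le2+\frac{2n}\kappa\,d\log(1+2BT),$$
which is the stated bound. Appendix A gives the running time. ∎
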